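# OPTIMAL REGULARITY FOR DIRICHLET BOUNDARY CONTROL PROBLEMS WITH STATE CONSTRAINTS UP TO THE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic elliptic control problems with an $L^2$ Dirichlet control and pointwise bounds on the state in the whole domain $\Omega\subset\mathbb R^n$. The domain and the coefficients are smooth, the source lies in $L^p$ with $p\ge2$ and $p>n/2$, the other data are regular, and a Slater condition holds. Nothing is assumed about the active set. We prove that the multipliers are Carleson measures and that the optimal control is Hölder continuous with exponent $2s/(n+1+s)$, where $s=2-n/p$. For bounded sources the control belongs to $C^{0,4/(n+3)}\cap H^1$. The Hölder exponent is best possible for all these $n$ and $p$, and so is $H^1$ for bounded sources. If $n\geq3$, Lipschitz continuity can fail even for $C^\infty$ data.

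**Key Words:** Dirichlet Boundary Control, Pointwise State Constraints, Lagrange Multipliers, Optimal Regularity.

**AMS Subject Classification:** 49N60, 49K20, 35B65

## 1. Setting of the Problem

Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain whose boundary $\Gamma$ is of class $C^\infty$. We study the problem

$$\min\ J(u)=\frac12\int_\Omega(y_u-z_d)^2\,dx+\frac\alpha2\int_\Gamma(u-u_d)^2\,d\xi,\tag{$\mathcal P$}$$

$$Ay_u=f\ \text{ in }\Omega,\qquad y_u=u\ \text{ on }\Gamma,\tag{1.1}$$

$$\psi_-\le y_u\le\psi_+\ \text{ in }\Omega,\qquad u_a\le u\le u_b\ \text{ a.e. on }\Gamma,\tag{1.2}$$

under the following standing assumptions.

- $Ay=-\sum\partial_i(a_{ij}\partial_jy)+a_0y$ is uniformly elliptic, with coefficients in $C^\infty(\bar\Omega)$ and $a_0\ge0$.
- $\alpha>0$, and $f\in L^p(\Omega)$ with $2\le p\le\infty$ and $p>n/2$.
- $z_d$ is Hölder continuous on $\bar\Omega$, and $\psi_\pm\in C^{1,1}(\bar\Omega)$.
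- $u_d,u_a,u_b$ are Lipschitz continuous on $\Gamma$, and $u_a<u_b$.
- There are $\tau>0$ and a control $u_*$ with $u_a\le u_*\le u_b$ such that

$$\psi_-+\tau\le y_{u_*}\le\psi_+-\tau\quad\text{in }\Omega.\tag{$\mathcal S$}$$

Equation (1.1) is understood by transposition. A bounded control gives a state that is bounded and continuous in $\Omega$, though in general not continuous on $\bar\Omega$. By strict convexity, $(\mathcal P)$ has exactly one solution $\bar u$, with state $\bar y$.

Problem $(\mathcal P)$ is the model behind the numerical examples of Bergounioux and Kunisch [3]. Their general optimality system has multipliers in abstract dual spaces. Their convergence results for augmented state constraints require those constraints to be finite dimensional. This leaves open what the solution and the multipliers look like when the bounds hold at every point of $\Omega$.

Without state constraints, the optimal control on a smooth domain is Lipschitz continuous for regular data [6]. The closest work with state constraints is that of Mateos and Neitzel [12], who obtain regularity and error estimates on convex polygons. They impose the constraints on a compact interior set, so the singularities of the adjoint state stay away from $\Gamma$. Gong and Tan [9] replace the $L^2$ cost by an energy norm. For distributed controls, Casas, Mateos and Vexler [5] proved boundedness and $H^1$ regularity. For $(\mathcal P)$, where the active set may accumulate at the controlled boundary, we know of no earlier proof even of the continuity of $\bar u$.

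Our main result is the exact Hölder regularity of $\bar u$. Set

$$s=2-\frac np,\qquad \beta=\frac{2s}{n+1+s},\qquad\theta=\min\Big(s,\frac12\Big).$$

We prove that

$$\bar u\in C^{0,\beta}(\Gamma),\qquad\text{and}\qquad \bar u\in C^{0,4/(n+3)}(\Gamma)\cap H^1(\Gamma)\ \text{ if }f\in L^\infty(\Omega),$$

and that none of these exponents can be increased. For $f\in L^2(\Omega)$, as in [3], the exponent $\beta$ is $1/2$ in two dimensions and $2/9$ in three. For bounded $f$ it is $4/5$ and $2/3$ respectively.

Section 2 gives the optimality system and Section 3 the regularity theorems. Section 4 estimates the error caused by keeping finitely many state constraints. Section 5 proves sharpness. It also shows, for a one-sided constraint on the disc, that the active set reaches $\Gamma$ for an open set of smooth data.

Three ingredients have known antecedents. Multipliers in the dual of a space of bounded continuous functions were used for parabolic Dirichlet control in [2]. Lemma 3.1 is a boundary version of the growth estimate at contact points of an obstacle problem [4]. Pairing second differences with a multiplier, as in Theorem 3.2, goes back to Frehse [7].

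We write $\delta(x)=\operatorname{dist}(x,\Gamma)$, $B_R(x)$ for a ball, and $\Gamma_R(x)=\Gamma\cap B_R(x)$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on the points, radii and increments involved.

## 2. Optimality Conditions

### 2.1. The Poisson Kernel

Let $P(x,\xi)$ be the Poisson kernel of $A$, and put

$$Pu(x)=\int_\Gamma P(x,\xi)u(\xi)\,d\xi,\qquad P^*\mu(\xi)=\int_\Omega P(x,\xi)\,d\mu(x).$$

Then $y_u=y_0+Pu$, where $y_0$ is the state for $u=0$. The function $-P^*\mu$ is the conormal derivative of the solution of the adjoint equation with source $\mu$ and zero boundary values. We use the classical estimates

$$P(x,\xi)\asymp\frac{\delta(x)}{|x-\xi|^{n}},\qquad|\nabla_\xi^kP(x,\xi)|\lesssim\frac{\delta(x)}{|x-\xi|^{n+k}}.\tag{2.1}$$

They follow from the comparability of the Green functions of $A$ and $-\Delta$ [1, 10], together with boundary Schauder estimates in $B_{|x-\xi|/2}(\xi)$. We have $P1\le1$, and the integral of $P(x,\cdot)$ over $\Gamma_{2\delta(x)}(x)$ is bounded below by a positive constant. In particular, $P^*$ maps finite measures into $L^1(\Gamma)$.

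If $Aq=g$, $q|_\Gamma=0$, and $g\in L^p(\Omega)$ vanishes outside a ball of radius $R$, then

$$|q(x)|\lesssim\delta(x)^\theta R^{s-\theta}\|g\|_{L^p}.\tag{2.2}$$

Indeed, let $p_1=n/(2-\theta)\in(1,p]$. Then $W^{2,p_1}\subset C^{0,\theta}$, and $\|q\|_{W^{2,p_1}}\lesssim\|g\|_{L^{p_1}}\lesssim R^{s-\theta}\|g\|_{L^p}$.

### 2.2. Existence of Multipliers

The state $y_u$ tends to $u$ along almost every normal. Every feasible control therefore belongs to

$$U=\{u:\ b_-\le u\le b_+\},\qquad b_-=\max(u_a,\psi_-),\quad b_+=\min(u_b,\psi_+).$$

The functions $b_\pm$ are Lipschitz continuous. By $(\mathcal S)$ and $u_a<u_b$, there is $d_0>0$ with $b_+-b_-\ge2d_0$.

**THEOREM 2.1.** *There are finite nonnegative Radon measures $\mu^\pm$ on $\Omega$, with supports $S^\pm\subset\Omega$, such that*

$$\bar y=\psi_\pm\ \text{ on }S^\pm,\qquad \bar u=\operatorname{Proj}_{[b_-,b_+]}(u_0-V^++V^-)\ \text{ a.e. on }\Gamma,\tag{2.3}$$

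*where $V^\pm=\alpha^{-1}P^*\mu^\pm$ and $u_0=u_d-\alpha^{-1}P^*(\bar y-z_d)$.*

*Conversely, if a feasible $\bar u$ satisfies (2.3) with such measures, then it is optimal, and for all $u\in U$*

$$\frac\alpha2\|u-\bar u\|^2_{L^2(\Gamma)}\le J(u)-J(\bar u)+\int(y_u-\psi_+)\,d\mu^++\int(\psi_--y_u)\,d\mu^-.\tag{2.4}$$

*Proof.* Regard the state constraints as inequalities in the space $C_b(\Omega)$ of bounded continuous functions. By $(\mathcal S)$ and the convex multiplier rule [11, §8.3], there are positive functionals $\pi^\pm$ on $C_b(\Omega)$ with

$$J(\bar u)\le J(u)+\langle\pi^+,y_u-\psi_+\rangle+\langle\pi^-,\psi_--y_u\rangle\qquad\text{for all }u\in U.\tag{2.5}$$

Let $\mu^\pm$ represent their restrictions to $C_0(\Omega)$. Exhausting $\Omega$ by cutoff functions gives $\langle\pi^\pm,z\rangle\ge\int z\,d\mu^\pm$ for $0\le z\in C_b(\Omega)$.

If $u\in U$ is continuous, the positive part of $z=y_u-\psi_+$ lies in $C_0(\Omega)$. Hence $\langle\pi^+,z\rangle\le\int z\,d\mu^+$, and the lower bound is treated in the same way. So (2.5) holds for continuous $u\in U$ with $\mu^\pm$ in place of $\pi^\pm$. It extends to all $u\in U$ by approximation almost everywhere and dominated convergence.

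Taking $u=\bar u$ gives the first part of (2.3), and shows that $\bar u$ minimizes the right-hand side over $U$. Since $J'(\bar u)=\alpha(\bar u-u_0)$, we obtain

$$\int_\Gamma(\bar u-u_0+V^+-V^-)(u-\bar u)\,d\xi\ge0\qquad\text{for all }u\in U.$$

This is equivalent to the projection formula. Inequality (2.4) follows from it by expanding $J$ and using $\alpha\int V^\pm(u-\bar u)\,d\xi=\int(y_u-\psi_\pm)\,d\mu^\pm$. ∎

Since $\bar y$ is bounded, elliptic regularity gives $u_0\in C^{0,\gamma}(\Gamma)$ for every $\gamma<1$. Define the gaps

$$v^+=b_+-\bar u\ge0,\qquad v^-=\bar u-b_-\ge0 .$$

On $S^+$ we have $Pv^+\le P(\psi_+-\bar u)=P\psi_++y_0-\psi_+$. The last function vanishes on $\Gamma$ and has source $f-A\psi_+$. By (2.2), and by symmetry,

$$Pv^\pm\lesssim\delta^\theta\quad\text{on }S^\pm.\tag{2.6}$$

### 2.3. Boundedness of the Adjoint Flux

So far $V^+$ and $V^-$ are merely integrable, and large values might cancel in (2.3). The next two results exclude this.

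**PROPOSITION 2.1.** *The control $\bar u$ has a continuous representative.*

*Proof.* Put $\mu=\mu^++\mu^-$ and fix $\xi_0\in\Gamma$.

*Step 1. For each $\gamma\in(0,n-1)$ we have $\mu(B_R(\xi_0))\le C_\gamma R^\gamma$.*

Almost everywhere on $\Gamma$,

$$V^++V^-\lesssim1+V^+v^++V^-v^-.\tag{2.7}$$

This is clear where both gaps are at least $d_0$. Where $v^+<d_0$, we have $v^->d_0$, and (2.3) gives $V^+\le V^-+u_0-\bar u$. The remaining case is symmetric.

Let $\eta(x)=(R+|x-\xi_0|)^{-\gamma}$, and choose $r>1$ with $r\gamma<n-1$. Then

$$P\eta\gtrsim\eta,\qquad P(\eta^r)\lesssim\eta^r\qquad\text{in }\Omega.$$

For the first bound, integrate over $\Gamma_{2\delta(x)}(x)$. For the second, put $d=R+|x-\xi_0|$. Where $R+|\xi-\xi_0|\ge d/2$, use $P1\le1$. Elsewhere $|x-\xi|\ge d/2$, so $P(x,\xi)\lesssim d^{1-n}$, while the integral of $\eta^r$ over that set is $\lesssim d^{n-1-r\gamma}$.

The gaps are bounded, so Hölder's inequality and (2.6) give $P(\eta v^\pm)\lesssim\delta^{\theta(1-1/r)}\eta$ on $S^\pm$. Multiplying (2.7) by $\eta$ and integrating over $\Gamma$, we find

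$$\int\eta\,d\mu\lesssim1+\int\delta^{\theta(1-1/r)}\eta\,d\mu .$$

The part of the last integral where $\delta$ is small is absorbed on the left. The rest is bounded because $\eta\le\delta^{-\gamma}$. Thus $\int\eta\,d\mu\le C_\gamma$, which proves the claim.

*Step 2. Decay of the mean oscillation.*

Choose $\kappa<1$, and then a small $\varepsilon>0$, such that

$$\kappa(n-1+\theta-\varepsilon)>n-1,\qquad \kappa(1+\varepsilon)<1.$$

We use Step 1 with $\gamma=n-1-\varepsilon$. For small $\rho$ put $R=\rho^\kappa$. Write $V^\pm=V_1^\pm+V_2^\pm$, where $V_1^\pm$ comes from the part of $\mu^\pm$ in $B_R(\xi_0)$, and set

$$\tilde u=\operatorname{Proj}_{[b_-,b_+]}(u_0-V_2^++V_2^-).$$

By (2.1), the oscillation of $\tilde u$ on $\Gamma_\rho(\xi_0)$ is at most a constant times

$$\rho^{1/2}+\rho\int_{|x-\xi_0|\ge R}|x-\xi_0|^{-n}\,d\mu\lesssim\rho^{1/2}+\rho R^{-1-\varepsilon}.$$

The projection is monotone and 1-Lipschitz. Hence $\tilde u-\bar u\le\min(V_1^+,v^+)$ and $\bar u-\tilde u\le\min(V_1^-,v^-)$. By (2.6),

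$$\int_\Gamma|\bar u-\tilde u|^2\le\sum_\pm\int_\Gamma V_1^\pm v^\pm=\frac1\alpha\sum_\pm\int_{B_R(\xi_0)}Pv^\pm\,d\mu^\pm\lesssim R^{n-1+\theta-\varepsilon}.$$

The mean square oscillation of $\bar u$ on $\Gamma_\rho(\xi_0)$ is therefore bounded by a positive power of $\rho$, uniformly in $\xi_0$. Campanato's criterion gives the result. ∎

**THEOREM 2.2.** *The functions $V^\pm$ belong to $L^\infty(\Gamma)$, and $\mu^\pm$ satisfy the Carleson condition*

$$\mu^\pm(B_R(\xi))\lesssim R^{n-1}\qquad(\xi\in\Gamma,\ R>0).\tag{2.8}$$

*Moreover, each point of $\Gamma$ has a neighbourhood in which one of the following holds:*

*(i) $V^+$ and $V^-$ are smooth;*

*(ii) for one choice of sign, $V^\mp$ is smooth and*

$$v^\pm=(V^\pm-\varphi)_+\ \text{ a.e.},\qquad\varphi=V^\mp\pm(u_0-b_\pm).\tag{2.9}$$

*Proof.* Proposition 2.1 gives $\bar y\in C(\bar\Omega)$. Since $\psi_-<\psi_+$, the closures of $S^+$ and $S^-$ are disjoint. A boundary point outside both closures satisfies (i).

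If $\xi_0\in\Gamma$ lies in the closure of $S^+$, then $\bar u(\xi_0)=\psi_+(\xi_0)=b_+(\xi_0)$. Thus $\bar u>b_-$ near $\xi_0$, and (2.3) reduces there to (2.9). The case of $S^-$ is symmetric.

In each case $V^+$ and $V^-$ are locally bounded, hence bounded. Finally, $P1_{\Gamma_{3R}(\xi)}\gtrsim1$ on $\Omega\cap B_R(\xi)$, so that $\mu^\pm(B_R(\xi))\lesssim\int_{\Gamma_{3R}(\xi)}V^\pm\lesssim R^{n-1}$. ∎

## 3. Regularity of the Optimal Control

By (2.9), a gap can have a sharp peak only if the multiplier has mass nearby. That mass sits at contact points, and a contact point limits the integral of the gap around it. The exponent $\beta$ comes from balancing these two effects.

### 3.1. An Estimate at Contact Points

**LEMMA 3.1.** *There are constants $K$ and $C$, depending only on $\Omega$, $A$ and $p$, with the following property. Let $w\in C(\bar\Omega)$ satisfy $w\ge0$ and $Aw\in L^p(\Omega)$, and let $w(x)=0$ at some $x\in\Omega$. Then for all $R>0$*

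$$\frac{\delta(x)}{R^n}\int_{\Gamma_R(x)}w\,d\xi\le CR^s\Big(\frac{\delta(x)}R\Big)^\theta\|Aw\|_{L^p(\Omega\cap B_{KR}(x))}.\tag{3.1}$$

*Proof.* Let $\chi$ be continuous with $0\le\chi\le1$, equal to $1$ on $B_R(x)$ and to $0$ outside $B_{2R}(x)$. Put $M=\int_\Gamma\chi w$. Let $E$ and $q$ vanish on $\Gamma$ and solve

$$AE=1,\qquad Aq=|Aw|\,1_{B_{KR}(x)}.$$

By Hopf's lemma, $E\asymp\delta$. For $K\ge4$, (2.1) gives $P(\chi w)\le C_0(KR)^{-n}ME$ on $\Omega\cap\partial B_{KR}(x)$, with $C_0$ independent of $K$. Therefore

$$w+q-P(\chi w)+C_0(KR)^{-n}ME$$

is a continuous supersolution in $\Omega\cap B_{KR}(x)$ with nonnegative boundary values. By the maximum principle it is nonnegative at $x$, and so

$$q(x)\ge(c-C_1K^{-n})\,\delta(x)R^{-n}M.$$

Fix $K$ large and apply (2.2). ∎

### 3.2. Hölder Regularity

**THEOREM 3.1.** *The optimal control satisfies $\bar u\in C^{0,\beta}(\Gamma)$, where $\beta=2s/(n+1+s)$.*

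*Proof.* The claim is local. In case (i) of Theorem 2.2 it follows from (2.3), since $\beta<1$. Consider case (ii), drop the sign from $v,V,\mu,S$, and put $w=|\psi_\pm-\bar y|$. Then $w\ge v$ on $\Gamma$, and Lemma 3.1 applies to $w$ at every point of $S$.

*Step 1. Second differences.*

Identify a small neighbourhood in $\Gamma$ with a subset of $\mathbb R^{n-1}$ through a smooth bi-Lipschitz chart. Let $\zeta$ be a smooth cutoff supported there, with $0\le\zeta\le1$. Extend

$$z=\zeta v=(\zeta V-\zeta\varphi)_+$$

by zero to $\mathbb R^{n-1}$, and write $D_ez(\xi)=2z(\xi)-z(\xi+e)-z(\xi-e)$. For $\xi\in\operatorname{supp}\zeta$,

$$D_e\big(\zeta P(x,\cdot)\big)(\xi)\le C\frac{\delta(x)}{|x-\xi|^n}\min\Big(1,\frac{|e|^2}{|x-\xi|^2}\Big).$$

This follows from Taylor's formula and (2.1) when $|e|\le c|x-\xi|$, and from $\zeta P\ge0$ otherwise. Define

$$\omega(\xi,\ell)=\int\frac{\delta(x)}{|x-\xi|^n}\min\Big(1,\frac{\ell^2}{|x-\xi|^2}\Big)\,d\mu(x).$$

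Fix a point $\xi$ where $z(\xi)>0$ and (2.9) holds. Then $V(\xi)<\infty$, so $\omega(\xi,\cdot)$ is continuous, nondecreasing and zero at $0$. We have $z\ge\zeta V-\zeta\varphi$ almost everywhere, with equality at $\xi$. Consequently

$$D_ez(\xi)\le C\omega(\xi,|e|)-D_e(\zeta\varphi)(\xi)\tag{3.2}$$

for almost every $e$, and by continuity for every $e$. In particular,

$$D_ez(\xi)\le W(|e|),\qquad W(\ell):=C_2\big(\omega(\xi,\ell)+\ell^\beta\big).$$

*Step 2. A peak has mass.*

Let $|e|\le1$ and suppose that $2m:=D_ez(\xi)>0$. Then $z(\xi)\ge m$, and there is $\ell\in(0,|e|]$ with $W(\ell)=m$. For $|e'|\le\ell$,

$$z(\xi+e')+z(\xi-e')\ge2z(\xi)-m\ge m.$$

Since $w\ge z$, integration in $e'$ gives

$$\int_{\Gamma_R(\xi)}w\gtrsim m\,\min(R,\ell)^{n-1}\qquad\text{for all }R>0.\tag{3.3}$$

*Step 3. This mass limits the multiplier.*

Put $c_R=R^{-n}\int_{B_R(\xi)}\delta\,d\mu$. By (2.8), $c_R\lesssim1$. Apply (3.1) with radius $2R$ at each $x\in S\cap B_R(\xi)$ and integrate against $\mu$. Hölder's inequality and (2.8) yield

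$$c_R\int_{\Gamma_R(\xi)}w\lesssim R^s\int_{B_R(\xi)}(\delta/R)^\theta\,d\mu\lesssim R^{n-1+s}c_R^\theta.\tag{3.4}$$

Define $T$ by $T^{n-1+s}=m\ell^{n-1}$. If $T\le\ell$, then $m\le\ell^s\le\ell^\beta$.

Assume now that $T>\ell$, and put $\kappa=(n-1+s)/(1-\theta)$. We have $\kappa>2$; for $n=2$ this uses $s\ge1$, that is, $p\ge2$. From (3.3) and (3.4),

$$c_R\lesssim\begin{cases}(R/\ell)^{s/(1-\theta)}(\ell/T)^\kappa,&R\le\ell,\\ (R/T)^\kappa,&\ell\le R\le T,\\ 1,&R\ge T.\end{cases}$$

Summing over dyadic $R$ gives

$$\omega(\xi,\ell)\lesssim\sum_Rc_R\min(1,\ell^2/R^2)\lesssim\ell^2/T^2.$$

Hence $m=W(\ell)\lesssim\ell^2/T^2+\ell^\beta$, so either $m\lesssim\ell^\beta$ or $T\lesssim\ell m^{-1/2}$. In the second case, the definition of $T$ gives $m^{(n+1+s)/2}\lesssim\ell^s$, which again means $m\lesssim\ell^\beta$.

*Step 4. From second to first differences.*

The bound $D_ez(\xi)\le C|e|^\beta$ just obtained is trivial if $z(\xi)=0$ or $|e|>1$. By continuity it holds for all $\xi$ and $e$. At the point $\xi+e$ it reads

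$$z(\xi+e)-z(\xi)\le\tfrac12\big(z(\xi+2e)-z(\xi)\big)+\tfrac C2|e|^\beta.$$

Since $z$ is bounded and $\beta<1$, iteration gives

$$z(\xi+e)-z(\xi)\le\tfrac C2|e|^\beta\sum_{k\ge0}2^{k(\beta-1)}\lesssim|e|^\beta.$$

Exchanging the two points shows that $z\in C^{0,\beta}$. ∎

### 3.3. Sobolev Regularity

**THEOREM 3.2.** *If $p=\infty$, then $\bar u\in H^1(\Gamma)$. If $p<\infty$, then $\bar u\in H^t(\Gamma)$ for every $t<1-\frac1{2p}$. In both cases $\bar y\in H^1(\Omega)$.*

*Proof.* By Theorem 3.1, $\bar y$ is Hölder continuous on $\bar\Omega$. Schauder estimates then show that $u_0$ is Lipschitz continuous, which settles case (i).

In case (ii), $\zeta\varphi$ is Lipschitz continuous. Put $\ell=|e|$ and $\partial_ez=z(\cdot+e)-z$. Multiplying (3.2) by $z$ and integrating gives

$$\|\partial_ez\|_{L^2}^2=\int zD_ez\le C\int z\,\omega(\cdot,\ell)-\int\partial_ez\;\partial_e(\zeta\varphi).$$

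We use Young's inequality on the last term, and Fubini's theorem and (3.1) on the one before. With $R$ running over the dyadic numbers,

$$\|\partial_ez\|_{L^2}^2\lesssim\ell^2+\sum_R\min\Big(1,\frac{\ell^2}{R^2}\Big)R^s\int_{\{\delta\le R\}}\Big(\frac{\delta(x)}R\Big)^\theta\|Aw\|_{L^p(\Omega\cap B_{KR}(x))}\,d\mu(x).$$

If $p=\infty$, then $s=2$. Since $\sum_{R\ge\delta}(\delta/R)^\theta\lesssim1$, the right-hand side is $\lesssim\ell^2$, and $z\in H^1$.

If $p<\infty$, then (2.8) gives $\mu(\{\delta\le R\}\cap B_{KR}(x'))\lesssim R^{n-1}$ for every $x'\in\Omega$. By Hölder's inequality and Fubini's theorem, the integral above is $\lesssim R^{(n-1)/p}$. Hence

$$\|\partial_ez\|_{L^2}^2\lesssim\ell^2+\sum_R\min(1,\ell^2/R^2)R^{2-1/p}\lesssim\ell^{2-1/p}\qquad(\ell\le1).$$

This gives $z\in H^t$ for $t<1-\frac1{2p}$. In both cases $\bar u\in H^{1/2}(\Gamma)$, and so $\bar y\in H^1(\Omega)$. ∎

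### 3.4. A One-Sided Constraint

Let $(\mathcal P_+)$ be the problem of minimizing $J$ over $u\in L^2(\Gamma)$ subject only to $y_u\le\psi_+$ in $\Omega$. It needs no qualification hypothesis.

**THEOREM 3.3.** *The solution of $(\mathcal P_+)$ satisfies $\psi_+-\bar u=(V^++\psi_+-u_0)_+$, with a finite measure $\mu^+\ge0$ supported in $\{\bar y=\psi_+\}$. The conclusions of Theorems 2.2, 3.1 and 3.2 hold with $\mu^-=0$.*

*For fixed $\Omega$, $A$, $\alpha$ and $p$, the norms $\|V^+\|_\infty$, $\|\bar u\|_{C^{0,\beta}}$ and $\|u_0\|_{C^{0,1}}$ are bounded on bounded sets of data.*

*Proof.* Consider $(\mathcal P)$ with

$$u_b=1+\|\psi_+\|_\infty,\qquad u_a=-M,\qquad \psi_-=-M-1-\|y_0\|_\infty.$$

The lower state bound is never active, so $\mu^-=0$. Since $P1\gtrsim1$, a fixed negative constant satisfies $(\mathcal S)$ for all large $M$. Comparing costs gives $\|\bar u\|_{L^2}\le C$. All constants below are independent of $M$.

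Let $x\in S^+$. By (2.6), there is $\xi_x\in\Gamma_{2\delta(x)}(x)$ at which (2.3) holds and $v^+\le C$. For large $M$ this gives $\bar u(\xi_x)>-M$, and hence $V^+(\xi_x)\le\|u_0\|_\infty+C$.

Given $\xi\in\Gamma$ and $r>\operatorname{dist}(\xi,S^+)$, choose $x\in S^+\cap B_r(\xi)$. Then $|\xi-\xi_x|\le3r$, so $P(x',\xi)\lesssim P(x',\xi_x)$ whenever $|x'-\xi|\ge r/2$. Letting $r$ decrease to $\operatorname{dist}(\xi,S^+)$ gives $V^+(\xi)\lesssim1+\|u_0\|_\infty$. This bound is trivial if $S^+$ is empty. Therefore

$$\|\bar u\|_\infty\lesssim1+\|u_0\|_\infty\lesssim1+\|\bar u\|_{L^{2n}}\lesssim1+\|\bar u\|_\infty^{1-1/n}.$$

Thus $\bar u$ and $V^+$ are bounded independently of $M$, and the bound $-M$ is inactive for large $M$. Inequality (2.4) then holds for all $u\in L^2(\Gamma)$ with $u\le\psi_+$, so $\bar u$ solves $(\mathcal P_+)$.

Finally, (2.9) now holds on all of $\Gamma$. With a fixed atlas, the constants in the proof of Theorem 3.1 depend only on $\|V^+\|_\infty$, $\|Aw\|_{L^p}$ and $\|\varphi\|_{C^{0,\beta}}$. Schauder estimates then bound $\|u_0\|_{C^{0,1}}$. ∎

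## 4. Finitely Many State Constraints

We return to $(\mathcal P)$. Let $\mathcal N_h\subset\Omega$ be a finite set such that every point of $\Omega$ lies within distance $h$ of $\mathcal N_h$. Let $u_h$ minimize $J$ over $U$ subject to $\psi_-\le y_u\le\psi_+$ on $\mathcal N_h$, and let $y_h$ be its state. The state equation is not discretized. The state constraint is now finite dimensional, as required for the algorithms of [3, §4] that augment it.

**THEOREM 4.1.** *With $C$ independent of $h$ and $\mathcal N_h$,*

$$\psi_--Ch^s\le y_h\le\psi_++Ch^s\ \text{ in }\Omega,\qquad\|u_h-\bar u\|_{L^2(\Gamma)}\le Ch^{s/2}.$$

*In particular, the error in the control is $O(h)$ for bounded $f$.*

*Proof.* By $(\mathcal S)$, $u_h$ satisfies a formula of type (2.3) with measures supported in $\mathcal N_h$. Hence $u_h$ is continuous.

Suppose that $m=\max_{\bar\Omega}(y_h-\psi_+)>0$. Since $u_h\in U$, the maximum is attained at some $x\in\Omega$, and $m\le C$. The function $w=\psi_+-y_h+m$ is nonnegative and vanishes at $x$. It also satisfies $\|Aw\|_{L^p}\le C$ and $w\ge m$ on $\Gamma\cup\mathcal N_h$.

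If $\delta(x)\le8h$, Lemma 3.1 with $R=2\delta(x)$ gives $m\lesssim\delta(x)^s\lesssim h^s$. Otherwise the inhomogeneous Harnack inequality [8, Theorems 8.17 and 8.18] gives

$$m\le\sup_{B_{2h}(x)}w\lesssim w(x)+h^s\|Aw\|_{L^p}\lesssim h^s.$$

The lower bound is symmetric. Since $J(u_h)\le J(\bar u)$, the error estimate follows from (2.4). ∎

## 5. Examples

In this section $\Omega$ is the unit ball, $A=-\Delta$, $\alpha=1$ and $\psi_+=0$. The Poisson kernel is $P(x,\xi)=|\Gamma|^{-1}(1-|x|^2)|x-\xi|^{-n}$.

### 5.1. Sharpness of the Exponents

**THEOREM 5.1.** *Let $\psi_-=u_a=-3$ and $u_b=3$. In each of the following cases there are $f$ and $u_d\in C^\infty(\Gamma)$ such that, with $z_d=y_0$, the assumptions of Section 1 hold and $\bar u$ behaves as stated.*

*(a) For any given $p\in[2,\infty]$ with $p>n/2$: $f\in L^p(\Omega)$, and $\bar u\notin C^{0,\gamma}(\Gamma)$ for all $\gamma>\beta$.*

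*(b) $f\in C(\bar\Omega)$, $\bar u\notin C^{0,\gamma}(\Gamma)$ for all $\gamma>4/(n+3)$, and $\bar u\notin W^{1,r}(\Gamma)$ for all $r>2$. In particular, $\bar u\notin H^t(\Gamma)$ for all $t>1$.*

*(c) For $n\ge3$: $f,z_d\in C^\infty(\bar\Omega)$, and $\bar u\notin C^{0,\gamma}(\Gamma)$ for all $\gamma>6/(n+4)$.*

*Proof.* Let $\sigma=s$, $2$ and $3$ in cases (a), (b) and (c) respectively. For $k\ge k_0$, with $k_0$ large, put

$$\rho_k=2^{-k},\qquad\varepsilon_k=2^{-k^2},\qquad t_k=2^{-k^3},\qquad\lambda_k=t_k^{\sigma/(n+1)}.$$

Choose $o_k\in\Gamma$ such that the balls $B_{4\rho_k}(o_k)$ are disjoint. Let $\zeta_k$ be a standard cutoff supported in the $k$th ball and equal to $1$ on $B_{3\rho_k}(o_k)$. We omit the index $k$ when it is fixed.

*Step 1. The multiplier.*

Take points $\xi_1,\dots,\xi_N\in\Gamma_\rho(o_k)$ at mutual distances at least $Lt$, where $L$ is a large constant. Let $N=1$ in cases (a) and (c), and $N\asymp(\rho/t)^{n-1}$ in case (b). Put $x_j=(1-t)\xi_j$ and

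$$\Pi_j(\xi)=\frac{P(x_j,\xi)}{P(x_j,\xi_j)}=\Big(1+(1-t)\frac{|\xi-\xi_j|^2}{t^2}\Big)^{-n/2}.$$

On the closed Voronoi cell $Z_j\subset\Gamma$ of $\xi_j$ we have $|\xi-\xi_i|\ge|\xi_i-\xi_j|/2$. Hence, with a constant independent of $L$,

$$\sum_{i\ne j}t^l|\nabla^l\Pi_i|\lesssim L^{-n}\quad\text{on }Z_j,\qquad l=0,1,2.\tag{5.1}$$

Let $G=\sum m_i\Pi_i$ with $m_i\in[\frac12,2]$. The number $\max_{Z_j}G-1-\lambda^2$ is negative if $m_j=\frac12$ and positive if $m_j=2$. By the Poincaré–Miranda theorem, the weights can be chosen so that $\max_{Z_j}G=1+\lambda^2$ for every $j$. Then $m_j\le1+\lambda^2$.

Fix $c_0\le1/8$ so small that the Hessian of $-\Pi_j$ is comparable to $t^{-2}I$ on $\Gamma_{c_0t}(\xi_j)$. For $L$ and $k_0$ large, (5.1) shows that the same holds for $-G$, and that $Z_j\cap\{G\ge1\}\subset\Gamma_{c_0t/2}(\xi_j)$. Taylor expansion at the maximum point $\xi_j'$ of $G$ in $Z_j$ gives

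$$\{G>1\}\subset\bigcup_j\Gamma_{C\lambda t}(\xi'_j),\qquad G\ge1+\tfrac34\lambda^2\ \text{ on }\Gamma_{c\lambda t}(\xi_j').\tag{5.2}$$

Let $\mu_k$ have mass $\varepsilon m_j/P(x_j,\xi_j)$ at each $x_j$. Then $P^*\mu_k=\varepsilon G$, and the total mass of $\mu_k$ is $\lesssim\varepsilon$.

*Step 2. The control.*

By the semigroup property of the Poisson kernel, $Q=P^*P$ has the positive kernel

$$Q(\xi,\xi')=\int_0^1r^{n-1}P(r^2\xi,\xi')\,dr .$$

This kernel is $\lesssim|\xi-\xi'|^{3/2-n}$, which is integrable on $\Gamma$. Its derivatives of order $l$ are $\lesssim|\xi-\xi'|^{-n-l}$.

The set $\{G>1\}$ has measure $\lesssim\lambda^{n-1}$. So, for $k_0$ large, $\|Qv\|_\infty\le\frac12\|v\|_\infty$ whenever $v$ vanishes outside this set. The contraction principle on $\{v\in C(\Gamma):0\le v\le\varepsilon(G-1)_+\}$ gives a solution of

$$v_k=(\varepsilon G-\varepsilon-Qv_k)_+.$$

By (5.2), $v_k=\sum_jv_{kj}$, where $v_{kj}$ vanishes outside $\Gamma_{C\lambda t}(\xi_j')\subset B_{t/4}(\xi_j)$ and

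$$0\le v_{kj}\le\varepsilon\lambda^2,\qquad v_{kj}\ge\tfrac14\varepsilon\lambda^2\ \text{ on }\Gamma_{c\lambda t}(\xi'_j),\qquad\|v_{kj}\|_{L^1}\lesssim\varepsilon t^{n-1+\sigma}.\tag{5.3}$$

Set $v=\sum v_k$, $\mu^+=\sum\mu_k$ and

$$u_d=\sum_k\big[(1-\zeta_k)(P^*\mu_k-Qv_k)+\varepsilon_k\zeta_k\big].$$

The supports of $\mu_k$ and $v_k$ lie in $B_{2\rho_k}(o_k)$. The $k$th term therefore has $C^l$ norm $\lesssim\varepsilon_k\rho_k^{-n-l}$, and $u_d\in C^\infty(\Gamma)$. The cutoffs have disjoint supports, so

$$(P^*\mu^+-Qv-u_d)_+=\sum_k\zeta_k\,(P^*\mu_k-Qv_k-\varepsilon_k)_+=v.\tag{5.4}$$

*Step 3. The state.*

We construct $w_k\ge0$, supported in $B_{4\rho_k}(o_k)$, with trace $v_k$ and with $w_k(x_j)=0$ for all $j$.

In cases (a) and (b), let $\chi_j$ be a standard cutoff supported in $B_{t/2}(\xi_j)$ and equal to $1$ on $B_{t/3}(\xi_j)$. Put $w_k=\sum_j\chi_jPv_{kj}$. Then $\Delta w_k$ is smooth on $\bar\Omega$ and is supported where the $\chi_j$ vary. By (5.3), $|\Delta w_k|\lesssim\varepsilon t^{\sigma-2}$. Hence $\|\Delta w_k\|_{L^p}\lesssim\varepsilon$ in case (a), and $\|\Delta w_k\|_\infty\lesssim\varepsilon$ in case (b).

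In case (c), write $Pv_k=(1-|x|^2)F$ and define the quadratic polynomial

$$q(x)=\frac1{|\Gamma|}\int_\Gamma\frac{v_k(\xi)}{|x_1-\xi|^n}\Big(1+\frac n2-\frac n2\,\frac{|x-\xi|^2}{|x_1-\xi|^2}\Big)\,d\xi.$$

Convexity of $r\mapsto r^{-n/2}$ gives $q\le F$, with equality at $x_1$. By (5.3), the coefficients of $q$ are $\lesssim t^{-n-2}\|v_k\|_{L^1}\lesssim\varepsilon$. Put $w_k=\zeta_k(1-|x|^2)(F-q)$. Since $Pv_k$ is harmonic, $\Delta w_k$ is smooth on $\bar\Omega$, with $C^l$ norm $\lesssim\varepsilon\rho^{-n-2-l}$.

In all cases $w=\sum w_k$ is continuous on $\bar\Omega$, has trace $v$, vanishes on the support of $\mu^+$, and satisfies $0\le w\le1$. The function $f=\Delta w$ has the stated regularity.

*Step 4. Optimality and loss of regularity.*

The control $\bar u=-v$ is feasible, with state $\bar y=-w=y_0-Pv$. Condition $(\mathcal S)$ holds with $u_*=\bar u-1$. Since $z_d=y_0$, we have $u_0=u_d+Qv$, and (5.4) gives (2.3) with $\mu^-=0$. By Theorem 2.1, $\bar u$ is optimal.

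By (5.3), the $C^{0,\gamma}$ seminorm of $v$ is at least a constant times

$$\varepsilon_k\lambda_k^2(\lambda_kt_k)^{-\gamma}=\varepsilon_k\,t_k^{(2\sigma-\gamma(n+1+\sigma))/(n+1)}.$$

This tends to infinity if $\gamma>2\sigma/(n+1+\sigma)$, which proves the three Hölder assertions.

In case (b) we have $\lambda^{n+1}=t^2$. Friedrichs' inequality on each cap gives

$$\int_\Gamma|\nabla v_k|^r\gtrsim N(\lambda t)^{n-1}\Big(\frac{\varepsilon\lambda}t\Big)^r\gtrsim\rho^{n-1}\varepsilon^r\,t^{-(r-2)(n-1)/(n+1)},$$

which tends to infinity for $r>2$. The last assertion of (b) follows from the Sobolev embedding. ∎

### 5.2. Active Sets That Reach the Boundary

The one dimensional example of [3] has a single contact point. In two dimensions the active set can be infinite, and small smooth perturbations need not make it finite or move it away from $\Gamma$.

**THEOREM 5.2.** *Let $n=2$. There is a nonempty open set of data $(f,z_d,u_d)\in C^\infty(\bar\Omega)^2\times C^\infty(\Gamma)$ for which the active set $\{x\in\Omega:\bar y(x)=0\}$ of $(\mathcal P_+)$ has an accumulation point on $\Gamma$.*

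*Proof.* Use a Möbius map to take coordinates $(x,t)$ in the upper half plane. Write $y_0=t\,g$, and let $D=\{x^2+t^2<4\varepsilon^2,\ t\ge0\}$ with $\varepsilon$ small. We require the following.

- $y_0$ is positive somewhere, and the continuous extension of $y_0/\delta$ is negative on $\bar\Omega\setminus D$.
- On $\bar D$ we have $|g_x|<5\varepsilon$, $|g_t+1|<\frac12$ and $|g_{xx}|<3$.
- $z_d>0$ on $\bar\Omega$, $u_d>1$, and the $C^1$ norms of $f,z_d,u_d$ are less than a large constant independent of $\varepsilon$.

These conditions are open. To satisfy them, take $g=\varepsilon^2-x^2-t$ near the origin, and use a fixed cutoff to join $t\,g$ to a negative defining function of the disc.

Put $v=-\bar u=(P^*\mu^+-u_0)_+$. Since $\bar y\le0<z_d$, we have $u_0>1$. By Theorem 3.3, the Lipschitz norm of $u_0$ and the constant in (2.8) are bounded independently of $\varepsilon$.

The zero control is infeasible, so $v\ne0$ and $\mu^+\ne0$. Contact points satisfy $y_0=Pv>0$ and thus lie in $D$. Hence $\mu^+(\Omega)\lesssim\varepsilon$, and (2.1) gives $\operatorname{supp}v\subset[-C\varepsilon,C\varepsilon]$. Let $\xi_*=\min\operatorname{supp}v$.

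At a contact point $(x,t)$, the function $F=Pv/t$ touches $g$ from above. With

$$d\nu=\frac{v(\xi)\,d\xi}{\pi((x-\xi)^2+t^2)^2},\qquad r=\frac{\xi-x}t,$$

the relations $F_t=g_t$, $F_x=g_x$ and $F_{xx}\ge g_{xx}$ read

$$-2t\,\nu(\mathbb R)=g_t,\qquad2t\int r\,d\nu=g_x,\qquad\int\Big(\frac{8r^2}{1+r^2}-2\Big)d\nu\ge g_{xx}.$$

In particular $\frac14<t\,\nu(\mathbb R)<\frac34$. Write $\langle\cdot\rangle$ for the mean with respect to $\nu$. Then

$$|\langle r\rangle|\le10\varepsilon,\qquad 4\langle|r|\rangle\ge\Big\langle\frac{8r^2}{1+r^2}\Big\rangle\ge2-12t\ge1.$$

So the negative part of $r$ has mean at least $1/10$. It follows that

$$x-\xi_*\ge t/10\qquad\text{at every contact point.}\tag{5.5}$$

Suppose that the active set is compact in $\Omega$. Choose $(x_1,t_1)\in S^+$ with $x_1$ minimal, and put $d=x_1-\xi_*\ge t_1/10$. Near the origin, $v=j\,(H-\varphi)_+$, where $j>0$ is the smooth boundary Jacobian of the Möbius map, $\varphi=u_0/j$, and

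$$H(\xi)=\frac1\pi\int\frac t{(x-\xi)^2+t^2}\,d\mu^+(x,t).$$

The function $H$ is smooth and nondecreasing on $[\xi_*,x_1]$, and $H(\xi_*)=\varphi(\xi_*)\gtrsim1$. For $\xi\in[\xi_*,\xi_*+d/2]$ and $(x,t)\in S^+$, (5.5) gives $t/20\le x-\xi\le C\varepsilon$. Hence $H'\gtrsim H/\varepsilon\gtrsim1/\varepsilon$ on that interval.

Since $\varphi$ is uniformly Lipschitz, for small $\varepsilon$ we get $v\gtrsim d/\varepsilon\gtrsim t_1/\varepsilon$ on $[x_1-t_1/20,\,x_1]$. At the contact point $(x_1,t_1)$ this yields $t_1\nu(\mathbb R)\gtrsim1/(\varepsilon t_1)$. For small $\varepsilon$, that contradicts $t_1\nu(\mathbb R)<\frac34$. ∎

## 6. Conclusion

Under the assumptions of Section 1, state constraints imposed up to a Dirichlet-controlled boundary have Carleson multipliers, and the optimal state is a continuous $H^1$ solution. Such constraints do lower the regularity of the control: the optimal Hölder exponent is $2s/(n+1+s)$, and for bounded sources the optimal Sobolev order is $1$.

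We have not determined the best Sobolev order for $p<\infty$. For $C^\infty$ data and $n\ge3$, we have only located the best Hölder exponent between $4/(n+3)$ and $6/(n+4)$. Lipschitz continuity for $C^\infty$ data in two dimensions remains open. Domains with corners and the discretization of the state equation are not treated.

## REFERENCES

[1] ANCONA A.: *First Eigenvalues and Comparison of Green's Functions for Elliptic Operators on Manifolds or Domains*, Journal d'Analyse Mathématique, Vol. 72, pp. 45–92, 1997.

[2] ARADA N., RAYMOND J.-P.: *Dirichlet Boundary Control of Semilinear Parabolic Equations. Part 2: Problems with Pointwise State Constraints*, Applied Mathematics and Optimization, Vol. 45, pp. 145–167, 2002.

[3] BERGOUNIOUX M., KUNISCH K.: *Augmented Lagrangian Techniques for Elliptic State Constrained Optimal Control Problems*, SIAM Journal on Control and Optimization, Vol. 35, pp. 1524–1543, 1997.

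[4] CAFFARELLI L.A.: *The Obstacle Problem Revisited*, Journal of Fourier Analysis and Applications, Vol. 4, pp. 383–402, 1998.

[5] CASAS E., MATEOS M., VEXLER B.: *New Regularity Results and Improved Error Estimates for Optimal Control Problems with State Constraints*, ESAIM: Control, Optimisation and Calculus of Variations, Vol. 20, pp. 803–822, 2014.

[6] DECKELNICK K., GÜNTHER A., HINZE M.: *Finite Element Approximation of Dirichlet Boundary Control for Elliptic PDEs on Two- and Three-Dimensional Curved Domains*, SIAM Journal on Control and Optimization, Vol. 48, pp. 2798–2819, 2009.

[7] FREHSE J.: *Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung*, Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg, Vol. 36, pp. 140–149, 1971.

[8] GILBARG D., TRUDINGER N.S.: *Elliptic Partial Differential Equations of Second Order*, second edition, Springer, Berlin, 1983.

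[9] GONG W., TAN Z.: *A New Finite Element Method for Elliptic Optimal Control Problems with Pointwise State Constraints in Energy Spaces*, arXiv:2306.03246, 2023.

[10] HUEBER H., SIEVEKING M.: *Uniform Bounds for Quotients of Green Functions on $C^{1,1}$-Domains*, Annales de l'Institut Fourier, Vol. 32, pp. 105–117, 1982.

[11] LUENBERGER D.G.: *Optimization by Vector Space Methods*, Wiley, New York, 1969.

[12] MATEOS M., NEITZEL I.: *Dirichlet Control of Elliptic State Constrained Problems*, Computational Optimization and Applications, Vol. 63, pp. 825–853, 2016.
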